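# First Exits of Momentum SGD with Persistent Sampling in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

When each minibatch is reused for order $1/h$ updates, momentum SGD with step $h$ approaches a randomly switched gradient flow. Li (2026) proved that the two mean exit times differ by $O(h)$ in one dimension, provided no batch gradient vanishes. We remove both restrictions. Assuming only that the velocities are $C^1$ and that exit is possible, we compare the complete exit laws at rate $h^\gamma$ for every $\gamma\le1$ below an exponent $\gamma_*>0$. The rate holds at almost every radius, and at every radius that passes an explicit boundary test. Convex losses have $\gamma_*=\infty$. For generic smooth losses, $\gamma_*$ is the smallest ratio of a batch's switching rate to its instability rate at one of its own stationary points. The error is then $O(h)$ whenever batches are replaced faster than they escape their saddles. Examples show that this threshold is sharp and that exceptional radii occur. Fixed echo lengths are also treated. Our constants for nonconvex losses are not explicit.

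## 1 Introduction

Data echoing (Choi et al., 2019) gives the gradient noise a memory. If the active batch changes with probability of order $h$ per update, the continuum model of momentum SGD is a flow that switches at a finite rate. The main theorem of Li (2026, Theorem 1) shows that this model predicts the mean exit time from an interval up to $O(h)$, when every batch gradient keeps a strict sign. That paper leaves three cases open: stagnation points, dimensions $d\ge2$, and deterministic echo lengths.

Li's proof expands a $C^2$ solution of the backward equation. In the open cases that solution can have cusps at stagnation points and jumps along grazing trajectories. Moreover, nearby trajectories can separate faster than the exit time's tail decays, so a finite-window estimate does not give first order for the complete mean. We avoid the backward equation and cancel discretization errors by slightly moving the switching times. This gives three results.

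- **A bridge in every dimension.** A bracket and a rate hold for complete exit times, with stagnation and grazing allowed. Li's $O(h)$ estimate is a special case (Section 3).
- **The exponent.** We compute it for convex pools, all one-dimensional pools and generic smooth pools, and extend the bridge to fixed echo lengths (Section 4).
- **Obstructions.** The threshold for first order is sharp. Nonvanishing gradients no longer suffice when $d=2$, and convergence can fail at a single radius (Section 5).

## 2 Setting

Let $\mathcal S$ be a finite set of at least two sampler states, with batch gradients $g_s=\nabla f_s$ on $\mathbb R^d$. Let $Q$ be an irreducible generator, $q_s=-Q_{ss}$ and $\bar q=\max_sq_s$. The sampler $S_n$ is a Markov chain with transition matrix $I+hQ$, and heavy ball is
$$u_{n+1}=\beta u_n-g_{S_n}(x_n),\qquad x_{n+1}=x_n+hu_{n+1},\qquad 0\le\beta<1 .$$
The switching process solves $\dot Y_t=v_{S(t)}(Y_t)$, where $v_s=-g_s/(1-\beta)$ and $S(t)$ has generator $Q$. It starts from $(x_0,S_0)$.

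Regions have the form $\{\psi<R\}$, where $\psi$ is 1-Lipschitz with compact sublevel sets. We call $R$ the radius. The choice $\psi(x)=|x|$ gives balls, and the signed distance gives the shrunk and enlarged versions of any bounded open set. Fix $R_1<R_*$ and put
$$K=\{\psi\le R_*\},\qquad \zeta=\inf\{t:Y_t\notin K\},$$
$$\tau_R=\inf\{n\ge0:\psi(x_n)\ge R\},\qquad \sigma_R=\inf\{t\ge0:\psi(Y_t)\ge R\}.$$
Throughout, the $v_s$ are $C^1$ near $K$ and exit is possible:
$$\mathbb P_{x,s}(\zeta<\infty)>0\quad\text{for all }(x,s)\in K\times\mathcal S. \tag{E}$$
This holds, for example, if a single batch has no stationary point in $K$.

A cutoff outside a neighborhood of $K$ changes none of these exit times for $R\le R_*$. We therefore take the $v_s$ to be $C^1$ with compact support. Put $L=\max_s\sup\|Dv_s\|$, fix $U\ge\max_s\sup|v_s|$, and allow any $|u_0|\le U$. The small parameter is
$$\epsilon=h/(1-\beta).$$

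Write $v_s\psi=v_s\cdot\nabla\psi$. A radius $R$ is **regular** if $\psi$ is $C^2$ near $\{\psi=R\}$ and, at every point of that set and for every $s$,
$$v_s\psi\ne0\quad\text{or}\quad v_s(v_s\psi)>0 .$$
An interval is regular if no velocity vanishes at its endpoints. A ball is regular if $|v_s|>RL$ wherever $v_s$ is tangent to the sphere.

## 3 The switching limit in any dimension

Let $J_{u,t}$ be the Jacobian of the switched flow from time $u$ to time $t$, with the switching path held fixed. Changing the holding times moves the endpoint, to first order, within
$$H_t=\operatorname{span}\{J_{u,t}\,v_{S(u)}(Y_u):0\le u<t\}.$$
Let $\Pi_t$ be the orthogonal projection onto $H_t^\perp$. Define
$$\rho_p(t)=\sup_{x\in K,\,s}\mathbb E_{x,s}\big[\|\Pi_tJ_{0,t}\|^p;\ \zeta\ge t\big],\qquad
\gamma_*=\sup\{p>0:\rho_p(t)<1\text{ for some }t>0\}.$$
Thus $\gamma_*$ sees only the expansion that retiming cannot cancel. It is always positive (Proposition 2). Write $d_W$ for the 1-Wasserstein distance between laws. For a measure $\mu$ on $\mathbb R$, write $\mu^*(R)=\sup_{r>0}\mu([R-r,R+r])/(2r)$.

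**Theorem 1 (Bridge in any dimension).** *Let $0<\gamma\le1$ and $\gamma<\gamma_*$. There are $C,\epsilon_0>0$, depending only on $(v_s),Q,\psi,R_1,R_*,U$ and $\gamma$, with the following property. Each start $(x_0,S_0)\in K\times\mathcal S$ has a random margin $Z\ge1$, defined jointly with $Y$, and a measure $\mu$ on $\mathbb R$. Neither depends on $h,\beta,u_0$ or $R$, and $\mathbb EZ^\gamma+\mu(\mathbb R)\le C$. For $\epsilon\le\epsilon_0$, $|u_0|\le U$ and $\psi(x_0)<R\le R_1$:*

*(i) The mean is bracketed by*
$$\mathbb E\sigma_{R-\epsilon Z}-C\epsilon^\gamma\le h\,\mathbb E\tau_R\le\mathbb E\sigma_{(R+\epsilon Z)\wedge R_*}+C\epsilon^\gamma .$$

*(ii) The exit laws satisfy*
$$|h\,\mathbb E\tau_R-\mathbb E\sigma_R|\le d_W(h\tau_R,\sigma_R)\le C\,(1+\mu^*(R))\,\epsilon^\gamma .$$
*The set $\{\mu^*>\lambda\}$ has Lebesgue measure at most $3C/\lambda$, so $\mu^*(R)<\infty$ for almost every $R$.*

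*(iii) If $R$ is regular, then $\mu^*(R)$ is bounded uniformly over $x_0$ in compact subsets of $\{\psi<R\}$.*

In particular, if $\gamma_*>1$ and $\beta$ is fixed, the error is $O(h)$ at almost every radius and at every regular radius.

*Proof idea.* Group the holding times into blocks. If heavy ball enters a block with position error $e$, shift its holding times by an amount linear in $e$. The shift cancels nearly all of the propagated error in $H_t$ and changes the sampler's law by only $O(|e|)$. A rejection step restores the exact law. The remaining error contracts in a moment of order above $\gamma$, which gives the margin $Z$ on the whole time axis. Boundary effects are measured by the time the running maximum of $\psi(Y)$ spends near $R$. The measure $\mu$ records this time, weighted by a power of $Z$.

Under Li's hypotheses, $d=1$ and no velocity vanishes near the interval. Then (E) holds, the interval is regular, and $\Pi_t=0$, so $\gamma_*=\infty$. Theorem 1 recovers the $O(h)$ mean comparison and extends it to the whole exit law.

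## 4 Batch saddles determine the exponent

Call a smooth pool **pairwise bracket generating** if, whenever $Q_{ss'}>0$, the fields $v_s,v_{s'}$ and their iterated Lie brackets span $\mathbb R^d$ at every point of $K$.

**Proposition 2 (Values of the exponent).**

*(a) Always $\gamma_*>0$. If the batch losses are convex, then $\gamma_*=\infty$.*

*(b) Let $d=1$. Let $Q_p(x)$ be the restriction of $Q+p\operatorname{diag}(v_s'(x))$ to the states with $v_s(x)=0$. Then $\gamma_*$ is the supremum of the $p>0$ for which all eigenvalues of all $Q_p(x)$, $x\in K$, have negative real part.*

*(c) Let the losses be $C^\infty$ and the pool pairwise bracket generating. With $\lambda_s(x)$ the largest eigenvalue of $-\nabla^2f_s(x)/(1-\beta)$ and $\inf\varnothing=\infty$,*
$$\gamma_*=\inf\Big\{\frac{q_s}{\lambda_s(x)}:\ s\in\mathcal S,\ x\in K,\ \nabla f_s(x)=0,\ \lambda_s(x)>0\Big\}.$$

*(d) For any $C^\infty$ losses $f_s$, the pool $(f_s+P_s)$ is pairwise bracket generating for Lebesgue-almost every choice of polynomials $P_s$ of degree at most $2d$.*

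For a generic pool, first order therefore holds as soon as
$$\nabla^2f_s(x)\succ-(1-\beta)\,q_sI\quad\text{at every stationary point }x\in K\text{ of every }f_s .$$
Curvature at other points is unrestricted, and exit may be arbitrarily rare.

**Fixed echoes and explicit constants.** In a fixed-echo sampler, successive batches form a Markov chain on $\mathcal S$ and each is held for $\lceil\vartheta/h\rceil$ updates, with $\vartheta>0$ fixed. The reference $Y$ switches at multiples of $\vartheta$, and (E) refers to this process.

**Proposition 3.** *(a) For fixed echoes, Theorem 1(i) and (ii) hold, with constants depending on this sampler and with $\gamma_*$ replaced by*
$$\gamma_0=\sup\Big\{p>0:\ \sup_{x\in K,s}\mathbb E_{x,s}\big[\|J_{0,m\vartheta}\|^p;\ \zeta\ge m\vartheta\big]<1\text{ for some integer }m\ge1\Big\}.$$
*This exponent is positive, and it is infinite for convex losses.*

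*(b) Suppose $\langle v_s(x)-v_s(y),x-y\rangle\le0$ for all $s$ and all $x,y$ within $\epsilon U$ of $K$, as for convex losses. For fixed echoes put $D=1+\zeta/\vartheta$. For the sampler of Section 2, assume $h\bar q\le1/2$, generate $S(t)$ from a Poisson clock of rate $\bar q$, and put $D=1+\nu+\bar q\zeta$, where $\nu$ counts the rings up to $\zeta$. With $Z=U(2+L\zeta+D)$, there is a coupling such that*
$$\sigma_{R-\epsilon Z}-hD\le h\tau_R\le\sigma_{R+\epsilon Z}+hD\quad\text{whenever }R+\epsilon Z\le R_* .$$

The margin in (b) has no explicit dependence on the dimension. For the sampler of Section 2, its mean is $U\{3+(L+2\bar q)\mathbb E\zeta\}$.

## 5 The threshold and the exceptional radii are necessary

Fix $0<\beta<1$ and $\psi(x)=|x|$. Take two states with $S_0=1$, and take $U$ large enough. Put
$$\operatorname{err}(h,R)=\sup_{|u_0|\le U}|h\,\mathbb E\tau_R-\mathbb E\sigma_R| .$$

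**Proposition 4 (Obstructions).** *Each bound below holds for some $c>0$ and all small $h$.*

*(a) Let $d=1$, $v_1(x)=ax$ with $a>0$, $v_2=1$ and $x_0=0$. Then $\gamma_*=q_1/a$, every $R>0$ is regular, and*
$$\operatorname{err}(h,R)\ge c\begin{cases}h,&\gamma_*>1,\\ h\log(1/h),&\gamma_*=1,\\ h^{\gamma_*},&\gamma_*<1.\end{cases}$$

*(b) Let $d=2$, $v_1(x,y)=(1,ay)$, $v_2(x,y)=(-1,ay)$, $q_1=q_2=1$ and $a>8$. Start at the origin. No velocity vanishes, yet $\operatorname{err}(h,R)\ge ch^{8/a}$ for each $R\ge1$.*

*(c) Let $d=2$, $v_1(x,y)=(-x,4(1-y))$ and $v_2=(1,0)$. Start at $(1/2,0)$. Both losses are convex, yet $\operatorname{err}(h,R_0)\ge c$ at some radius $R_0$.*

By (a), the condition $\gamma_*>1$ for first order cannot be weakened to $\gamma_*\ge1$. At every finite value of $\gamma_*$, no power above $\min(1,\gamma_*)$ holds in general.

## 6 Related work

**Switching models of SGD.** Latz (2021) modeled SGD by a switched gradient flow, and Jin et al. (2022) added momentum. The closest result is that of Li (2026), from which we take the problem and the comparison with shrunk and enlarged regions. Like Li, we use the averaged iterate of Sebbouh et al. (2021).

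**Discretization and exit times.** Lemaire et al. (2018) and Bertazzi et al. (2022) bound discretization errors for piecewise deterministic processes. Brandejsky et al. (2012) approximate their exit times by quantization, up to a fixed number of jumps. They assume that the deterministic exit time is bounded and Lipschitz, which excludes stagnation points. For diffusions, Bouchard et al. (2017) prove order $1/2$ in $L^1$ for Euler exit times.

**Varying the switching times.** Bakhtin et al. (2018) trade a change of initial point for a change of switching times in order to prove smoothness of invariant densities. Our feedback uses that idea, together with the regularized control of Hairer and Mattingly (2006). Bracket conditions for switched flows appear in Bakhtin and Hurth (2012) and Benaïm et al. (2015). Ratios of switching rates to linearization rates govern density singularities in Bakhtin et al. (2015). The tangency and genericity arguments in Appendix B adapt those of Derridj (1972) and Lobry (1972).

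## 7 Conclusion

The persistent-sampling bridge extends to every dimension and to batches with stationary points. It has order $h$ for convex pools, and for generic pools whose batches are replaced faster than they escape their saddles.

**Limitations.** The constants of Theorem 1 come from compactness, whereas Li's are computable from the backward equation. When $\gamma_*\le1$, the upper bound loses an arbitrarily small power, and particular starts may converge faster. Random reshuffling is not covered.

---

**Guide to the appendices.** Theorem 1 is proved in Appendix A, Propositions 2 and 3 in Appendix B, and Proposition 4 in Appendix C. The constant $C$ may change from line to line.

## A Proof of the bridge

### A.1 Setting

Put $b=L+1$ and $\Lambda=\bar q+2b+1$, and assume $h\Lambda\le1/2$. Let $s_1=S_0,s_2,\dots$ be a Markov chain with matrix $I+Q/\Lambda$. Let $t_1,t_2,\dots$ be independent exponential variables of rate $\Lambda$, independent of that chain. Put
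$$T_k=t_1+\dots+t_k,\qquad \mathcal F_k=\sigma(t_1,\dots,t_k,s_1,\dots,s_{k+1}).$$
We realize $Y$ by following $v_{s_k}$ during *flight* $k$, the interval $[T_{k-1},T_k]$. The choice of $\Lambda$ gives $\mathbb Ee^{2bt_k}<\infty$.

Define $n(t)=\lceil\Lambda t/|\log(1-h\Lambda)|\rceil$. Then
$$t(1-h\Lambda)\le h\,n(t)\le t+h. \tag{1}$$
Say that heavy ball is *driven by* $(t_k')$ if it holds $s_k$ for $n(t_k')$ updates. If the $t_k'$ are independent rate-$\Lambda$ exponentials given the states, the counts are geometric with parameter $h\Lambda$. The sampler then has transition matrix $(1-h\Lambda)I+h\Lambda(I+Q/\Lambda)=I+hQ$, as required.

Since $u_{n+1}=\beta u_n+(1-\beta)v_{S_n}(x_n)$, we have $|u_n|\le U$ for all $n$. The averaged iterate $z_n=x_n+h\beta u_n/(1-\beta)$ satisfies $z_{n+1}=z_n+hv_{S_n}(x_n)$. Let $z(t)$ interpolate $z(nh)=z_n$ linearly, and put $X(t)=x_{\lfloor t/h\rfloor}$. While the active state is $s$,
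$$|X(t)-z(t)|\le\epsilon U,\qquad|\dot z(t)|\le U,\qquad|\dot z(t)-v_s(z(t))|\le LU\epsilon. \tag{2}$$

### A.2 Tracking and escape

Let $\alpha$ be the piecewise linear time change that maps each flight of $Y$ onto the corresponding flight of heavy ball.

**Lemma 5 (Tracking).** *Let $Y$ start at $y$ with flight lengths $\mathbf t\in(0,\infty)^m$. Drive heavy ball by $\mathbf t'$, with the same states. For $0\le t\le T_m$,*
$$|z(\alpha(t))-Y_t|+|X(\alpha(t))-Y_t|+|\alpha(t)-t|\le C_me^{bt}\big(|z_0-y|+\|\mathbf t'-\mathbf t\|_1+\epsilon\big).$$

*Proof.* By (1), $|hn(t_k')-t_k|\le2|t_k'-t_k|+h+h\Lambda t_k$. Hence
$$\Delta(t):=\int_0^t|\dot\alpha-1|\le2\|\mathbf t'-\mathbf t\|_1+mh+h\Lambda t .$$
Suppose a flight begins with error $E$, and that $Y$ and $z$ have spent times $a$ and $a'$ in it. Apply Gronwall's inequality and (2) up to $a\wedge a'$, and the speed bound afterwards. The error is then at most $e^{La}(E+LU\epsilon a)+U|a'-a|$. Iterating over flights gives
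$$|z(\alpha(t))-Y_t|\le e^{Lt}\big(|z_0-y|+LU\epsilon t+U\Delta(t)\big). \tag{3}$$
Now use (2), $|\alpha(t)-t|\le\Delta(t)$ and $1+t\le e^t$. ∎

**Lemma 6 (Uniform escape).** *Uniformly over starts in $K\times\mathcal S$, both $\zeta$ and the number of flights before $\zeta$ have exponential tails. For small $\epsilon$, $h\,\mathbb E\tau_{R_*}\le C$, uniformly over these starts and $|u_0|\le U$.*

*Proof.* The events
$$\mathcal E_n=\Big\{\max_{t\le n\wedge T_n}\psi(Y_t)>R_*+1/n\Big\}$$
increase to $\{\zeta<\infty\}$. By continuous dependence and Fatou's lemma, $\mathbb P_{y,s}(\mathcal E_n)$ is lower semicontinuous in $y$. By (E), the increasing open sets $\{(y,s):\mathbb P_{y,s}(\mathcal E_n)>1/n\}$ cover $K\times\mathcal S$. One of them, with index $n_0$, therefore covers it. The Markov property gives both tails.

Drive heavy ball by the times of $Y$, from the same position. On $\mathcal E_{n_0}$, Lemma 5 shows that it leaves $K$ within $n_0$ flights once $\epsilon$ is small. Restarting every $n_0$ flights, it needs at most $n_0^2$ flights on average. Wald's identity gives $h\,\mathbb E\tau_{R_*}\le n_0^2/\Lambda$. ∎

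### A.3 A feedback on the switching times

Fix $\gamma<p<\bar p<\min(\gamma_*,2)$. A *block* consists of $m$ flights, with states $\mathbf s$, lengths $\mathbf t$ and total duration $\theta$. Let $\Phi(y,\mathbf s,\mathbf t)$ be its endpoint from $y$; this map is $C^1$ in $(y,\mathbf t)$. Let $\pi(\mathbf t)=\Lambda^me^{-\Lambda\theta}$ be the density of $\mathbf t$.

**Lemma 7 (Feedback).** *There are an integer $m$, a number $0<\delta\le\min(1,R_*-R_1)$, a compact set $\mathcal K\subset(0,\infty)^m$, a smooth $m\times d$ matrix function $A(y,\mathbf s,\mathbf t)$ vanishing for $\mathbf t\notin\mathcal K$, and a function $0\le G(y,\mathbf s,\mathbf t)\le Ce^{b\theta}$ with the following properties. For $y\in K$, $|e|\le\delta$ and $F(\mathbf t)=\mathbf t+A(y,\mathbf s,\mathbf t)e$:*

*(a) $\mathbb E_{y,s}[G^{\bar p};\ \zeta\ge\theta]\le1/4$ for every $s$.*

*(b) $|\Phi(y+e,\mathbf s,F(\mathbf t))-\Phi(y,\mathbf s,\mathbf t)|\le G|e|$.*

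*(c) $F$ is a diffeomorphism of $(0,\infty)^m$, $F(\mathcal K)=\mathcal K$, and $\pi(F(\mathbf t))\det DF(\mathbf t)\ge(1-C|e|)\,\pi(\mathbf t)$.*

*Proof. Block length.* The space $H_{t+u}$ contains $J_{t,t+u}H_t$. It also contains the space $H'_u$ built from the path restarted at time $t$. With $\Pi'_u$ the corresponding projection,
$$\|\Pi_{t+u}J_{0,t+u}\|\le\|\Pi'_uJ_{t,t+u}\|\,\|\Pi_tJ_{0,t}\| .$$
By the Markov property, $\rho_{\bar p}$ is submultiplicative. By Jensen's inequality and $\bar p<\gamma_*$, it is below one at some time. Since $\rho_{\bar p}(t)\le e^{2Lt}$, it decays exponentially.

The process $\Gamma_t=\|\Pi_tJ_{0,t}\|^{\bar p}\mathbf 1\{\zeta\ge t\}$ is determined by the switching path strictly before $t$. The compensation formula for the Poisson clock gives, for any $\Theta>0$,
$$\mathbb E_{y,s}\Gamma_{T_m}\le e^{2L\Theta}\,\mathbb P(T_m\le\Theta)+\Lambda\int_\Theta^\infty\rho_{\bar p}(t)\,dt .$$
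Choose $\Theta$ and then $m$ so that the right side is below $1/16$.

*Regularized control.* Put $J=\partial_y\Phi$ and $B=\partial_{\mathbf t}\Phi$. Column $k$ of $B$ equals $J_{u,\theta}v_{s_k}(Y_u)$ for every $u$ in flight $k$, so the range of $B$ is $H_\theta$. For $\lambda>0$ let
$$A_\lambda=-B^\top(\lambda I+BB^\top)^{-1}J,\qquad\text{so that}\qquad J+BA_\lambda=\lambda(\lambda I+BB^\top)^{-1}J .$$
Diagonalizing $BB^\top$ shows that $\|J+BA_\lambda\|$ is at most $e^{L\theta}$ and decreases to $\|\Pi_\theta J\|$ as $\lambda\downarrow0$.

The event $\{\zeta\ge\theta\}$ says that the path stays in the closed set $K$. Hence $\mathbb E_{y,s}[\|J+BA_\lambda\|^{\bar p};\zeta\ge\theta]$ is upper semicontinuous in $y$. The open sets where it is below $1/16$ increase to $K\times\mathcal S$ as $\lambda\downarrow0$. By compactness, one $\lambda$ works for all $(y,s)$.

*Smoothing.* Take a smooth cutoff $0\le\chi(\mathbf t)\le1$ with compact support $\mathcal K\subset(0,\infty)^m$. For each $\mathbf s$, take a smooth uniform approximation $\tilde A$ of $A_\lambda$ on $K\times\mathcal K$. Set
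$$A=\chi\tilde A,\qquad G=\|J+BA\|+\eta e^{b\theta}.$$
Then
$$G\le\|J+BA_\lambda\|+(1-\chi)e^{L\theta}+\chi\|B\|\,\|\tilde A-A_\lambda\|+\eta e^{b\theta}.$$
Choosing $\chi$, $\tilde A$ and $\eta>0$ in this order makes the last three terms uniformly small in $L^{\bar p}$. This proves (a).

*Nonlinear estimate.* Take $\Theta'$ larger than $\log(1/\eta)$ and than every duration in $\mathcal K$. If $\theta>\Theta'$, then $A=0$ and the left side of (b) is at most $e^{L\theta}|e|\le\eta e^{b\theta}|e|$. If $\theta\le\Theta'$, uniform continuity of $D\Phi$ on compact sets bounds it by $(\|J+BA\|+\eta)|e|$ for small $\delta$. This proves (b).

Finally, $F$ differs from the identity by at most $C|e|$ in $C^1$ and equals it off $\mathcal K$. For small $\delta$ it is therefore a diffeomorphism of $\mathbb R^m$ preserving $\mathcal K$, and (c) follows. ∎

Suppose heavy ball enters a block with $z-Y=e$, where $Y\in K$ and $|e|\le\min(\delta,\epsilon W)$ for some $W\ge1$. Drive it by $F(\mathbf t)$. With time measured from the start of the block, there is a fixed $C_1\ge1$ such that
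$$|X(\alpha(t))-Y_t|+|\alpha(t)-t|\le C_1\epsilon We^{bt}\quad(t\le\theta),\qquad |e_{\rm end}|\le\epsilon\,(GW+C_1e^{b\theta}). \tag{4}$$
The first bound is Lemma 5. For the second, use Lemma 5 to compare $z$ with the flow from $y+e$ with lengths $F(\mathbf t)$, whose duration is at most $\theta+C$. Then apply Lemma 7(b).

### A.4 The margin

Block $j\ge0$ consists of flights $jm+1,\dots,(j+1)m$. Let $\theta_j$ be its duration and $G_j$ its value of $G$ along $Y$. Let $N$ be the first multiple of $m$ with $T_N>\zeta$. For $jm<N$ define
$$W_0=1+U,\qquad W_{j+1}=G_jW_j+C_1e^{b\theta_j},$$
$$Z_0=C_1W_0,\qquad Z_k=\max\{Z_{k-1},\ C_1W_je^{b(T_k-T_{jm})}\}\quad(jm<k\le(j+1)m).$$
Put $Z=Z_N$, and $Z_k=Z$ for $k>N$. These variables do not involve heavy ball. Since $G_j\le Ce^{b\theta_j}$, we have $W_j\le CZ_{jm}$ for $jm<N$, and hence
$$Z_{k+1}\le Ce^{bt_{k+1}}Z_k. \tag{5}$$

**Lemma 8 (Moments).** *Let $\Xi_k=1+(N-k)_++(T_N-T_k)_+$. For every $k\ge0$,*
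$$\mathbb E[Z^p\,\Xi_k^2\mid\mathcal F_k]\le CZ_k^p .$$

*Proof.* Put $I_j=\mathbf 1\{jm<N\}$. Lemma 7(a) and $(x+y)^{\bar p}\le2x^{\bar p}+2y^{\bar p}$ give
$$\mathbb E[W_{j+1}^{\bar p}I_{j+1}\mid\mathcal F_{jm}]\le(\tfrac12W_j^{\bar p}+C)\,I_j .$$
Lemma 6 bounds $\mathbb E[\sum_{i\ge j}I_i\mid\mathcal F_{jm}]$. Summing the recursion therefore yields $\mathbb E[\sum_{i\ge j}W_i^{\bar p}I_i\mid\mathcal F_{jm}]\le CZ_{jm}^{\bar p}$. Moreover,
$$Z^{\bar p}\le Z_{jm}^{\bar p}+\sum_{i\ge j}(C_1W_ie^{b\theta_i})^{\bar p}I_i,$$
and $\theta_i$ is independent of $\mathcal F_{im}$. Thus $\mathbb E[Z^{\bar p}\mid\mathcal F_k]\le CZ_k^{\bar p}$ when $m$ divides $k$, and (5) extends this to all $k$.

By Lemma 6, $(N-k)_+$ has a uniform exponential tail given $\mathcal F_k$. Minkowski's inequality for $\sum_{l>k}t_l\mathbf 1\{N\ge l\}$ then bounds every conditional moment of $\Xi_k$. Hölder's inequality finishes the proof. ∎

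With $M_t=\max_{u\le t}\psi(Y_u)$, define
$$\mu(E)=\mathbb E\Big[Z^p\int_0^\zeta\mathbf 1\{M_t\in E\}\,dt\Big].$$
Lemma 8 gives $\mathbb EZ^\gamma+\mu(\mathbb R)\le C$. The Hardy–Littlewood inequality (Rudin, 1987, Theorem 7.4) states that $\operatorname{Leb}\{\mu^*>\lambda\}\le3\mu(\mathbb R)/\lambda$. This is the last assertion of Theorem 1(ii).

### A.5 Proof of Theorem 1(i) and (ii)

*Coupling.* We choose the times that drive heavy ball one block at a time, using auxiliary randomness independent of the sequence $(s_k,t_k)$. Let $e_j$ be the error $z-Y$ at the start of block $j$.

Call block $j$ *controlled* if $jm<N$, all earlier blocks succeeded, and $\epsilon W_j\le\delta$. In a controlled block, propose $F(\mathbf t)$ with $y=Y_{T_{jm}}$ and $e=e_j$. Accept it with probability
$$\min\{1,\ \pi(F(\mathbf t))\det DF(\mathbf t)/\pi(\mathbf t)\}.$$
A block *succeeds* if it is controlled, its proposal is accepted, and $\epsilon Z_{(j+1)m}\le\delta$. By (2), (4) and induction, $|e_j|\le\epsilon W_j$ in every controlled block, so Lemma 7 applies there.

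Condition on the joint past and the block's states. By change of variables, the accepted proposal has a subdensity at most $\pi$, and this subdensity equals $\pi$ off $\mathcal K$. After a rejection, draw from the normalized remainder, which is supported in $\mathcal K$. In uncontrolled blocks, use $\mathbf t$ itself. The driving times thus always have conditional density $\pi$, so heavy ball has the correct law. In every case its block lasts at most $\theta_j+C$.

*Failure.* Let $\mathcal B$ be the event that some block with $jm<N$ does not succeed. Condition on the entire sequence $(s_k,t_k)$. If $\epsilon Z\le\delta$, failure requires a rejection, and Lemma 7(c) bounds its probability by $C\epsilon ZN$. If $\epsilon Z>\delta$, the same bound is trivial. Hence
$$\mathbb P(\mathcal B\mid\mathcal F_\infty)\le\min(1,C\epsilon ZN)\le C\epsilon^\gamma Z^\gamma N .$$
At the end of the first failed block, heavy ball's clock is at most $T_N+CN$. Its later driving times are fresh, so Lemma 6 bounds its conditional remaining mean exit time. Also $\sigma_{R_*}\le T_N$. By Lemma 8,
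$$\mathbb E[h\tau_R+\sigma_{R_*};\mathcal B]\le C\,\mathbb E[\Xi_0;\mathcal B]\le C\epsilon^\gamma\,\mathbb E[Z^\gamma\Xi_0^2]\le C\epsilon^\gamma. \tag{6}$$

*Sandwich.* Off $\mathcal B$ we have $\epsilon Z\le\delta$, so $\sigma_{R+\epsilon Z}\le\zeta<T_N$. For $t\le T_N$, (4) gives $|X(\alpha(t))-Y_t|\le\epsilon Z$ and $|\alpha(t)-t|\le\epsilon ZN$. Since $\psi$ is 1-Lipschitz, heavy ball is inside the region before $\alpha(\sigma_{R-\epsilon Z})$ and has left it by $\alpha(\sigma_{R+\epsilon Z})$. Therefore
$$\sigma_{R-\epsilon Z}-\epsilon ZN\le h\tau_R\le\sigma_{R+\epsilon Z}+\epsilon ZN. \tag{7}$$
Furthermore, $\mathbb E[\epsilon ZN;\epsilon Z\le1]\le\epsilon^\gamma\mathbb E[Z^\gamma N]\le C\epsilon^\gamma$. Together with (6), this proves (i).

*Rate.* The time $\sigma_R$ also lies between $\sigma_{R-\epsilon Z}$ and $\sigma_{R+\epsilon Z}$. So (6) and (7) give
$$\mathbb E|h\tau_R-\sigma_R|\le C\epsilon^\gamma+\mathbb E\Big[\mathbf 1\{\epsilon Z\le1\}\int_0^\zeta\mathbf 1\{|M_t-R|\le\epsilon Z\}\,dt\Big].$$
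Split the last term according to $2^i\le Z<2^{i+1}$, where $i\ge0$ and $2^i\epsilon\le1$. The $i$th part is at most
$$2^{-ip}\mu([R-2^{i+1}\epsilon,R+2^{i+1}\epsilon])\le4\mu^*(R)\,2^{-ip}\,2^i\epsilon\le4\mu^*(R)\,\epsilon^\gamma2^{-i(p-\gamma)} .$$
Summing over $i$ proves (ii). ∎

### A.6 Proof of Theorem 1(iii)

*One flight.* By regularity and compactness, there is $0<\eta<R_*-R$ such that, on the shell $\{|\psi-R|\le\eta\}$, the function $\psi$ is $C^2$ and
$$|v_s\psi|\le\eta\quad\Longrightarrow\quad v_s(v_s\psi)\ge\eta .$$
Let $f(t)$ be the value of $\psi$ along the orbit of $v_s$ from $y$. Suppose the orbit is in the shell at time $t_0$ and $f'(t_0)\ge0$. Then $f$ increases strictly until it reaches $R+\eta$. On the way,
$$f'^{\,2}\ge\min\{\eta^2,\ 2\eta(f-f(t_0))\}\ge\tfrac\eta2\,(f-f(t_0)). \tag{8}$$
The same statement holds in reversed time.

Let $0<r\le\frac12\min(\eta,R-\psi(x_0))$ and $\ell=R-r$, and suppose $\psi(y)<\ell$. Let $a$ and $a'$ be the times at which $f$ first reaches $\ell$ and $R+r$. Once $f$ increases in the shell, it cannot turn back there. Before time $a$, the set $\{f>R-\eta\}$ therefore consists of at most one decreasing interval and one increasing interval. On either interval, with infimum $f_0$, (8) gives
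$$\int\frac{dt}{\sqrt{\ell-f(t)}}\le\sqrt{2/\eta}\int_{f_0}^\ell\frac{d\xi}{\sqrt{(\xi-f_0)(\ell-\xi)}}\le C ,$$
because the last integral does not depend on its endpoints. At all other times $\ell-f\ge\eta/2$.

If $a<\infty$, the increasing interval starts at a level at most $\max(\psi(y),R-\eta)$. As $\psi$ is bounded below, (8) gives $f'\ge\sqrt{\ell-\psi(y)}/C$ on $[a,a']$. We have shown
$$\int_0^a\frac{e^{-t}\,dt}{\sqrt{\ell-f(t)}}\le C,\qquad a'-a\le\frac{Cr}{\sqrt{\ell-\psi(y)}}\quad\text{if }a<\infty. \tag{9}$$

*Summing over flights.* Put $w_k=(\ell-\psi(Y_{T_k}))^{-1/2}$ on $\{T_k<\sigma_\ell\}$, and $w_k=0$ otherwise. Note that $e^{pbt}e^{-\Lambda t}\le e^{-t}$. By (5) and the first bound in (9),
$$\mathbb E[Z_k^pw_k\mid\mathcal F_{k-1}]\le CZ_{k-1}^p\mathbf 1\{T_{k-1}<\sigma_\ell\}.$$
Summing and using Lemma 8 gives
$$\sum_{k\ge0}\mathbb E[Z_k^pw_k]\le Cw_0+C\,\mathbb E[Z^pN]\le C(1+w_0).$$

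Let $O=\int_0^\zeta\mathbf 1\{|M_t-R|\le r\}\,dt$. On $\{T_k<\sigma_\ell\le T_{k+1}\}$, define $a,a'$ from the orbit that starts flight $k+1$. If this flight lasts longer than $a'$, the running maximum passes $R+r$ and $O=a'-a$. In all cases,
$$O\le a'-a+\Xi_{k+1}\mathbf 1\{a\le t_{k+1}\le a'\}.$$
Condition on $\mathcal F_{k+1}$ and apply Lemma 8. Then integrate over $t_{k+1}$, using (5) and the second bound in (9):
$$\mathbb E[Z^pO;\ T_k<\sigma_\ell\le T_{k+1}\mid\mathcal F_k]\le Cr\,Z_k^pw_k .$$
Summing over $k$ gives
$$\mu([R-r,R+r])\le Cr\,\big(1+(R-\psi(x_0))^{-1/2}\big).$$
Larger values of $r$ are covered by $\mu(\mathbb R)\le C$. ∎

## B Exponents and echo lengths

### B.1 Proof of Proposition 2

*(a)* Let $L_+\ge0$ bound the largest eigenvalue of every $Dv_s$ on $K$. Then $\|J_{0,t}\|\le e^{L_+t}$ on $\{\zeta\ge t\}$. Lemma 6, whose proof does not involve $\gamma_*$, gives $\kappa>0$ with $\rho_p(t)\le Ce^{(pL_+-\kappa)t}$. Hence $\gamma_*\ge\kappa/L_+$. For convex losses take $L_+=0$.

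*(b)* Let $\mathcal S_x=\{s:v_s(x)=0\}$. In one dimension, $\Pi_t\ne0$ exactly when the sampler stays in $\mathcal S_x$ before time $t$. The position then stays at its start $x$. The Feynman–Kac formula gives
$$\rho_p(t)=\sup_{x\in K}\|e^{tQ_p(x)}\|_\infty ,$$
where the norm is the maximal row sum and an empty matrix has norm zero. If $\rho_p(t)<1$, every $Q_p(x)$ is stable.

Conversely, suppose all $Q_p(x)$ are stable, and fix a nonempty $\mathcal S'\subset\mathcal S$. The set $\{x\in K:\mathcal S'\subset\mathcal S_x\}$ is compact. On it, the restrictions of $Q_p(x)$ to $\mathcal S'$ are stable, since their exponentials are nonnegative and dominated entrywise by $e^{tQ_p(x)}$. Exponentials of a compact family of stable matrices tend to zero uniformly. Hence $\rho_p(t)\to0$.

*(c)* Denote the stated infimum by $\bar\gamma$. Start in state $s$ at a zero $x$ of $v_s$. On the event of no switch, $H_t=\{0\}$, so $\rho_p(t)\ge e^{(p\lambda_s(x)-q_s)t}$. Thus $\gamma_*\le\bar\gamma$. The reverse inequality takes three steps.

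*Tangencies are null.* The bracket condition holds on an open set $\Omega\supset K$. Let $\mathcal M\subset\Omega$ be a smooth submanifold of dimension $1\le k<d$, and let $Q_{ss'}>0$. Let $E\subset\mathcal M$ be the set where both $v_s$ and $v_{s'}$ are tangent to $\mathcal M$. Use local coordinates in which $\mathcal M$ is flat.

If a smooth field is tangent at almost every point of $E$, its normal components vanish there. Their tangential derivatives then vanish almost everywhere on $E$ as well, by the Lebesgue density theorem. The formula for the Lie bracket shows that such fields are closed under brackets. Since the brackets of $v_s,v_{s'}$ span $\mathbb R^d$, the set $E$ is null in $\mathcal M$.

*Each switch adds a direction.* Here we count only changes of state. Fix a starting point $x$ and a possible sequence $s_1,s_2,\dots$ of successive states. First suppose $v_{s_1}(x)\ne0$. Let $\Phi_k$ be the endpoint as a function of the first $k$ holding times, on the open set where the path stays in $\Omega$. We claim that $D\Phi_k$ has rank $k$ almost everywhere for $k\le d$. This is clear for $k=1$.

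Near a point of rank $k<d$, the map $\Phi_k$ parametrizes a $k$-dimensional manifold. The field $v_{s_k}$ is tangent to it everywhere, being the derivative in the last time. By the previous step, $v_{s_{k+1}}$ is almost nowhere tangent. Now $D\Phi_{k+1}$ is an invertible flow Jacobian times the matrix $(D\Phi_k,\ v_{s_{k+1}}(\Phi_k))$. Its rank is therefore $k+1$ for almost all of the first $k$ times, whatever the last time is. This proves the claim.

If $v_{s_1}(x)=0$, the bracket condition forces $v_{s_2}(x)\ne0$, and we discard the first holding time. In both cases, almost surely on $\{\zeta\ge t\}$, $\Pi_t=0$ once $d$ switches have occurred before $t$.

*Paths with few switches.* Let $p<\bar\gamma$. By compactness, there are $\eta,\eta'>0$ such that $p\lambda_s\le q_s-\eta$ on $\{x\in K:|v_s(x)|<\eta'\}$. Along its own flow, $f_s$ decreases at rate $(1-\beta)|v_s|^2$. An orbit in $K$ thus spends a bounded total time outside that set. Its Jacobian over time $t$ satisfies
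$$\|J\|^p\le\exp\int_0^tp\lambda_s\le Ce^{(q_s-\eta)t}.$$
A path with $k$ switches and holding times $t_i$ has density $\prod_iQ_{s_is_{i+1}}\exp(-\sum_iq_{s_i}t_i)$. Therefore
$$\rho_p(t)\le e^{-\eta t}\sum_{k<d}C^{k+1}\frac{(\bar qt)^k}{k!}\longrightarrow0 .$$

*(d)* Fix $s\ne s'$, and put $V=\nabla(f_s+P_s)$ and $W=\nabla(f_{s'}+P_{s'})$. We work in the space of triples $(x,P_s,P_{s'})$. The set $\{V(x)=W(x)=0\}$ is a submanifold of codimension $2d>d$.

Where $V(x)\ne0$, consider the $d\times2d$ matrix with columns $\operatorname{ad}_V^jW(x)$, $0\le j<2d$. Its $j$th column is
$$\nabla^{j+1}(f_{s'}+P_{s'})(x)\,[V(x),\dots,V(x),\,\cdot\,]$$
plus terms involving only lower derivatives of $f_{s'}+P_{s'}$. The derivatives of $P_{s'}$ at $x$ up to order $2d$ are free parameters. Contracting a free symmetric tensor with copies of a nonzero vector produces any vector. The map to this matrix is thus triangular with surjective diagonal blocks, so it is a submersion.

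Matrices of rank $k<d$ have codimension $(d-k)(2d-k)>d$. The same argument applies where $W(x)\ne0$. Hence the triples at which the brackets fail to span lie in finitely many submanifolds of codimension greater than $d$. Their projections to the coefficient space are null. A finite union over pairs completes the proof. ∎

### B.2 Proof of Proposition 3

*(a)* In Appendix A, take $t_k=\vartheta$ and $n(t)=\lceil t/h\rceil$, and let $(s_k)$ be the chain of batches. Inequality (1) still holds. Lemmas 5 and 6 follow as before, with each discrete flight lasting at most $\vartheta+h$.

For $\bar p<\gamma_0$, Jensen's inequality and submultiplicativity give $m$ with $\mathbb E_{y,s}[\|J\|^{\bar p};\zeta\ge m\vartheta]\le1/16$ for all starts. Parts (a) and (b) of Lemma 7 then hold with $A=0$ and $G=\|J\|+\eta$, for small $\eta$ and $\delta$. The times are not shifted, so no rejection step is needed. Sections A.4 and A.5 otherwise apply unchanged. The claims about $\gamma_0$ follow as in Proposition 2(a).

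*(b)* Drive heavy ball by the times of $Y$, taking $\Lambda=\bar q$ for the sampler of Section 2. For $t\le\zeta$, (1) gives $\Delta(t)\le hD$. For fixed echoes this follows from $|hn(\vartheta)-\vartheta|\le h$.

As long as $t\le\zeta$ and $\alpha(t)\le h\tau_R$, both $Y$ and $z$ lie within $\epsilon U$ of $K$. The monotonicity hypothesis then removes the factor $e^{Lt}$ from (3). With (2),
$$|X(\alpha(t))-Y_t|\le\epsilon U(2+L\zeta)+UhD\le\epsilon Z .$$
The sandwich argument for (7) needs only these times, and here $|\alpha(t)-t|\le hD$. ∎

## C Proofs of the obstructions

In each example we run heavy ball from two initial momenta with the same sampler path. The switching process is the same for both. Hence $\operatorname{err}(h,R)$ is at least half the difference between the two values of $h\,\mathbb E\tau_R$.

### C.1 A repelling stationary point

Proposition 2(b) gives $\gamma_*=q_1/a$. Use superscripts $0$ and $1$ for $u_0=0$ and $u_0=1$. Both velocities are nonnegative and nondecreasing on $[0,R]$. By induction, $x^0_n$, $x^1_n$ and the gap $x_n^1-x_n^0$ are nonnegative and nondecreasing up to exit. In particular, $\tau^1\le\tau^0$.

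Before the first switch, $x_n^0=0$ and
$$x_n^1=h\beta\,\frac{r_+^n-r_-^n}{r_+-r_-},$$
where $r_\pm$ solve $(r-1)(r-\beta)=h(1-\beta)ar$. Since $r_+=1+ah+O(h^2)$ and $r_-=\beta+O(h)$,
$$x_n^1\asymp he^{anh}\qquad(1\le n\le h^{-3/2},\text{ up to exit}). \tag{10}$$

Suppose the first switch occurs at update $n$ and $x_n^1<R$. Since the gap is nondecreasing, $x^0_{\tau^1-1}<R-x_n^1$. The speed is at most $U$, so
$$h(\tau^0-\tau^1)\ge x_n^1/U-h .$$
Choose a large constant $t_0$. For $t_0\le nh\le a^{-1}\log(1/h)-t_0$, (10) gives $x_n^1<R$ and $x_n^1/U-h\ge che^{anh}$. The first switch occurs at $n$ with probability $hq_1(1-hq_1)^{n-1}\ge che^{-q_1nh}$. Summing,
$$h\,\mathbb E(\tau^0-\tau^1)\ge ch\int_{t_0}^{a^{-1}\log(1/h)-t_0}e^{(a-q_1)t}\,dt .$$
Evaluating the integral gives the three cases of Proposition 4(a). ∎

### C.2 Nonvanishing velocities in the plane

Compare $u_0=0$ with $u_0=(0,1)$. The first coordinates agree. In the first run the second coordinate stays zero, so $\tau^0$ is a one-dimensional exit time. In the second run it obeys (10), whatever the sampler does. Hence $h\tau^1\le\min(h\tau^0,t_h)$, where $t_h=a^{-1}\log(1/h)+O(1)$.

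The switching process is a unit-speed telegraph process on the axis. Require it to turn alternately in $(1/3,2/3)$ and $(-2/3,-1/3)$. Each turn has conditional probability at least $e^{-4/3}/3$, and each run lasts at least $1/3$. Thus, for $R\ge1$,
$$\mathbb P(\sigma_R>t)\ge(e^{-4/3}/3)^{3t+1}\ge ce^{-8t}.$$
Theorem 1 in one dimension gives $d_W(h\tau^0,\sigma_R)\le Ch$. Therefore
$$h\,\mathbb E(\tau^0-\tau^1)\ge\mathbb E(h\tau^0-t_h)_+\ge\mathbb E(\sigma_R-t_h)_+-Ch\ge ch^{8/a}-Ch .$$
Since $a>8$, this proves Proposition 4(b). ∎

### C.3 A grazing radius

The orbit in state 1 is $\phi(t)=(e^{-t}/2,\ 1-e^{-4t})$. With $\xi=e^{-2t}$, its squared norm is $\xi/4+(1-\xi^2)^2$. This equals $1/4$ at $t=0$, exceeds one for large $t$, and tends to one. So $|\phi|$ attains its maximum $R_0>1$ at a finite time $t_*>0$.

Compare $u_0=(\pm w,0)$ with $w\ge1$. The second coordinates $y_n$ agree. For the first coordinate, consider the cone $\{x\ge0,\ u\ge-2wx\}$. Put $k=2w\beta+1-\beta<2w$. From this cone, an update in either state gives
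$$u'\ge-kx,\qquad x'\ge(1-2wh)x,\qquad u'+2wx'\ge\{2w-(1+2wh)k\}\,x .$$
The cone is therefore invariant for small $h$. The same inequalities hold for the difference of two runs. Both initial states and their difference lie in the cone, so $x_n^+\ge x_n^-\ge0$ and $\tau^+\le\tau^-$.

With probability at least $c$, there is no switch before time $t_*+2$. On that event, write $x_n^\pm=x_n^0\pm w\,d_n$, where $x^0$ has zero initial momentum. Here $d_1=h\beta$. The cone bound with $w=1$, together with (2) and Gronwall's inequality, gives
$$d_n\asymp h,\qquad|(x_n^0,y_n)-\phi(nh)|\le Ch\qquad(h\le nh\le t_*+2).$$
These constants do not depend on $w$, and $x_n^0\ge c$ in this range. Consequently
$$|(x_n^\pm,y_n)|^2=|\phi(nh)|^2\pm2w\,d_nx_n^0+O(h)+O(w^2h^2).$$
Choose $w$ large and then $h$ small. The plus run has left the ball of radius $R_0$ by update $\lceil t_*/h\rceil$, while the minus run stays inside until time $t_*+2$. Hence $h\,\mathbb E(\tau^--\tau^+)\ge c$, which proves Proposition 4(c). ∎
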